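# Optimal evaluation bounds for second-order optimality with and without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations a deterministic algorithm needs to find an approximate second-order critical point of a function of $n$ variables with Lipschitz continuous Hessian. Cubic regularization with finite differences reaches accuracy $\epsilon$ using $O(n^2\epsilon^{-3})$ function values. We prove that, for every $n\ge 9$ and every small $\epsilon$, no deterministic algorithm improves on this by more than an absolute constant factor. This remains true if each function value may be replaced by a partial or directional derivative of any order. It follows that cubic regularization is an optimal deterministic method in each of these dimensions, and that, without derivatives, second-order optimality is strictly more expensive than first-order optimality. We also show that the exponent 3 can be lowered when $n\le 6$.

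*Keywords:* Evaluation complexity; Lower bounds; Derivative-free optimization; Second-order optimality conditions

## 1. Introduction

This paper concerns the amount of information needed to solve, in a local sense, the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is possibly nonconvex, is bounded below and has a Lipschitz continuous Hessian. Since a small gradient does not rule out a saddle point, we ask for a point $x$ such that

$$\|\nabla f(x)\|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H. \tag{1.2}$$

Here $\epsilon_g,\epsilon_H>0$ are given tolerances, $\|\cdot\|$ is the Euclidean norm and $\lambda_{\min}$ is the leftmost eigenvalue. The two customary choices are $\epsilon_H=\epsilon_g$ and $\epsilon_H$ of the order of $\epsilon_g^{1/2}$.

For both choices, cubic regularization and its adaptive form ARC achieve (1.2) in $O(\epsilon_H^{-3})$ iterations [14,5]. Cartis, Gould and Toint [6] showed by a one-dimensional example that this estimate is sharp for ARC. They closed by asking for a corresponding analysis of finite-difference and derivative-free schemes, and by asking whether ARC is optimal for (1.2).

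Finite differences cost about $n^2/2$ function values per iteration, hence $O(n^2\epsilon_H^{-3})$ in all. Much of derivative-free optimization is an attempt to avoid this cost by reusing old values, as in interpolation methods [8,17]; see [11] for a second-order analysis of direct search. For first-order points, reuse provably works. The factor $n^2$ in the bound of [7] was reduced by Doikov and Grapiglia [9], who need only $O(n^{3/2}\epsilon_g^{-3/2})$ values. It is natural to ask whether a similar saving is possible for (1.2).

The lower bounds known to us do not decide this. Building on Carmon et al. [4], Arjevani et al. [1] proved that zero-respecting methods need of the order of $\epsilon_H^{-3}$ oracle calls. Their bound has no factor depending on $n$, and the dimension of their examples grows with $1/\epsilon_H$. Dragomir et al. [10, Section 9.2] show that deterministic methods based on Hessian-vector products may need about $n/2$ calls to leave a single saddle point. Lower bounds in fixed dimension [18,3,12,20,21] and for function-value oracles [16] concern first-order points.

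We show that no saving is possible. Let $L$ be the Lipschitz constant of the Hessian and let $f_{\rm gap}$ bound $f(x_0)-\inf f$. For all $n\ge9$ and all small $\epsilon_H\le\sqrt{L\epsilon_g}$, the best deterministic algorithm needs, up to absolute constant factors,

$$n^2\,f_{\rm gap}\,L^2\,\epsilon_H^{-3} \tag{1.3}$$

evaluations. No relation between $n$ and $\epsilon_H$ is assumed. Function values suffice for the upper bound, while the lower bound allows any scalar derivative to count as a single evaluation.

Counting coefficients shows that about $n^2/2$ evaluations are needed *once*. The difficulty is to impose this cost $\epsilon_H^{-3}$ times in a space of fixed dimension, where past evaluations soon outnumber both the available directions and the available quadratic forms.

Section 2 describes the model of computation and gives the upper bound. Section 3 shows how to hide negative curvature from batches of order $n^2$ evaluations, for up to order $\sqrt n$ batches. Section 4 removes the limit on their number by means of superharmonic functions, proves (1.3), and discusses low dimensions and consequences. Section 5 lists the remaining questions.

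## 2. A derivative-free ARC algorithm and its worst-case complexity

A starting point $x_0$ and positive numbers $L$ and $f_{\rm gap}$ are given, and we assume the following.

**A.1:** $f$ is twice continuously differentiable and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**A.2:** $f(x)\ge f(x_0)-f_{\rm gap}$ for all $x\in\mathbb R^n$.

An *evaluation* of $f$ at $x$ is a number $(\mathcal Df)(x)$, where $\mathcal D$ is a real linear combination of partial derivative operators, the identity included. Thus a function value is one evaluation, a gradient or a Hessian-vector product is $n$ evaluations, and a Hessian is $n(n+1)/2$. Under A.1 the order of $\mathcal D$ is at most two. Our hard examples are infinitely differentiable, and the lower bound holds for operators of any order.

A *deterministic algorithm* chooses each pair $(x,\mathcal D)$, its stopping time and its output as arbitrary functions of the problem parameters and of the numbers received so far. We denote by $N(n,\epsilon_g,\epsilon_H)$ the least worst-case number of evaluations among deterministic algorithms which return a point satisfying (1.2) whenever A.1 and A.2 hold.

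The upper bound is a routine adaptation of [14,7], included for completeness.

> **Algorithm 2.1: Cubic regularization with finite differences**
>
> **Step 0:** Set $\epsilon=\min[\epsilon_H,\sqrt{L\epsilon_g}]$, $r=\epsilon/(3L)$, $h=r/(6n)$ and $k=0$.
>
> **Step 1:** Compute $g_k$ and $B_k$ from
> $$[g_k]_i=\frac{f(x_k+he_i)-f(x_k-he_i)}{2h},$$
> $$[B_k]_{ij}=\frac{f(x_k+he_i+he_j)-f(x_k+he_i)-f(x_k+he_j)+f(x_k)}{h^2}.$$
>
> **Step 2:** Compute a global minimizer $s_k$ of $\langle g_k,s\rangle+\frac12\langle s,B_ks\rangle+\frac13L\|s\|^3$ and set $x_{k+1}=x_k+s_k$.
>
> **Step 3:** If $\|s_k\|\le r$, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

**Theorem 2.1.** *Suppose that A.1 and A.2 hold. Then Algorithm 2.1 returns a point satisfying (1.2) after at most $4n^2(162f_{\rm gap}L^2\epsilon^{-3}+1)$ function values.*

**Proof.** By A.1, the entries of $g_k$ and $B_k$ have errors at most $Lh^2/6$ and $Lh$. Hence $\|g_k-\nabla f(x_k)\|\le Lr^2/12$ and $\|B_k-\nabla^2f(x_k)\|\le Lr/6$. A global minimizer of the cubic model satisfies [14,5]

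$$(B_k+L\|s_k\|I)s_k=-g_k\quad\text{and}\quad B_k+L\|s_k\|I\succeq0, \tag{2.1}$$

so that $\langle g_k,s_k\rangle+\frac12\langle s_k,B_ks_k\rangle\le-\frac12L\|s_k\|^3$. If $\|s_k\|>r$, Taylor's theorem gives

$$f(x_{k+1})-f(x_k)\le\left(-\tfrac12+\tfrac16+\tfrac1{12}+\tfrac1{12}\right)L\|s_k\|^3\le-\tfrac16Lr^3.$$

By A.2 this happens at most $162f_{\rm gap}L^2\epsilon^{-3}$ times. If $\|s_k\|\le r$, then (2.1) and A.1 give $\|\nabla f(x_{k+1})\|\le2Lr^2\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x_{k+1}))\ge-3Lr\ge-\epsilon_H$. Each iteration uses at most $4n^2$ values. □

## 3. Hiding negative curvature from batches of evaluations

From now on, $C$ and $c$ denote positive absolute constants which may change from line to line. "Smooth" means infinitely differentiable, and $\|D^pF\|$ is the operator norm of the $p$th derivative of $F$ at the point considered. We fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

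We start with a partition of unity whose smoothness depends neither on the dimension nor on the number of points.

**Lemma 3.1.** *Let $y_1,\dots,y_N\in\mathbb R^m$ and $R\ge1$. There are smooth positive functions $\chi_1,\dots,\chi_N$ with sum one such that*

$$\|D^p\chi_j\|\le CR^{-p}\chi_j\qquad(p=1,2,3) \tag{3.1}$$

*and, for each $l$,*

$$\sum_j\chi_j(y_l)\,(1+\|y_l-y_j\|)^4\le C(R\log 2N)^4. \tag{3.2}$$

**Proof.** Let $\tilde\chi_j(y)=\exp\big(-\sqrt{1+\|y-y_j\|^2/R^2}\,\big)$ and $\chi_j=\tilde\chi_j/\sum_l\tilde\chi_l$. The first three derivatives of $\sqrt{1+\|y\|^2}$ are bounded by absolute constants. Hence (3.1) holds for each $\tilde\chi_j$, therefore for their sum, and therefore for the quotient.

At $y_l$ the denominator is at least $1/e$, so $\chi_j(y_l)\le e^{1-d_j/R}$ with $d_j=\|y_l-y_j\|$. The terms of (3.2) with $d_j\le2R\log2N$ contribute at most $(1+2R\log2N)^4$. Each other term is at most $\frac{e}{2N}e^{-d_j/(2R)}(1+d_j)^4\le CR^4/N$. □

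Next, every large space of symmetric matrices contains a matrix which nearly annihilates polynomially many prescribed vectors.

**Lemma 3.2.** *Let $m\ge9$, let $\mathcal N$ be a linear space of symmetric $m\times m$ matrices with $\dim\mathcal N\ge m^2/4$, and let $\mathcal V\subset\mathbb R^m$ have at most $m^4$ elements. Then there is $Q\in\mathcal N$ such that*

$$\|Q\|=1=-\lambda_{\min}(Q)\quad\text{and}\quad\|Qd\|\le C\,\frac{\log m}{\sqrt m}\,\|d\|\quad(d\in\mathcal V). \tag{3.3}$$

**Proof.** Let $\Pi$ be the orthogonal projector onto $\mathcal N$ for the Frobenius inner product on all $m\times m$ matrices. Let $a,a'$ be independent and uniform in $\{-1,1\}^m$, and put $X=\Pi(aa'^T)$.

The entries of $aa'^T$ are orthonormal random variables, so $\mathbb E\|X\|_F^2=\dim\mathcal N\ge m^2/4$. Since $\|X\|_F^2\le m^2$, the event $\|X\|_F^2\ge m^2/8$ has probability at least $1/8$. On this event,

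$$m\|X\|\ge a^TXa'=\|X\|_F^2\ge m^2/8.$$

For a unit vector $d$, the component $[Xd]_i=a^T\Pi(e_id^T)a'$ is a polynomial of degree two in independent signs, with $L^2$ norm at most one. For $q\ge2$, the $L^q$ norm of such a polynomial is at most $q-1$ times its $L^2$ norm (Bonami's inequality [15, Theorem 9.21]). With $q=6\log m$, Markov's inequality shows that $|[Xd]_i|>eq$ has probability at most $m^{-6}$.

Hence, except with probability $1/m<1/8$, we have $\|Xd\|\le eq\sqrt m\,\|d\|$ for all $d\in\mathcal V$. Choose an outcome with both properties, and take $Q=\pm X/\|X\|$ with the appropriate sign. □

These two facts yield the source of the factor $n^2$. We construct a function $\xi$ which a given batch of evaluations cannot distinguish from zero, but which has negative curvature around every point of the batch.

**Lemma 3.3.** *Let $m$ exceed an absolute constant, and let $(y_j,\mathcal D_j)$, $1\le j\le N\le m^2/4$, be evaluations on $\mathbb R^m$. There are smooth functions $\xi:\mathbb R^m\to\mathbb R$ and $\theta:\mathbb R^m\to[0,1]$ such that*

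*(a) $\|D^p\xi\|+\|D^p\theta\|\le C$ for $0\le p\le3$;*

*(b) for every $j$, $(\mathcal D_j\xi)(y_j)=0$ and $\theta$ vanishes near $y_j$;*

*(c) $\lambda_{\min}(\nabla^2\xi(y))\le-1$ whenever $\theta(y)<1$.*

**Proof.** Take the $\chi_j$ of Lemma 3.1, where $R$ is an absolute constant specified below. For symmetric $Q$, let

$$q_j(y)=\langle y-y_j,Q(y-y_j)\rangle\quad\text{and}\quad\xi_Q=\sum_j\chi_jq_j.$$

The conditions $(\mathcal D_j\xi_Q)(y_j)=0$ are linear in $Q$, and define a space $\mathcal N$ of dimension at least $m^2/4$. Choose $Q\in\mathcal N$ by Lemma 3.2, with $\mathcal V$ the set of differences $y_l-y_j$. Define

$$Z_j(y)=\|Q(y-y_j)\|^2+q_j(y)^2\quad\text{and}\quad Z=\sum_j\chi_jZ_j.$$

Since $\nabla q_j=2Q(y-y_j)$ and $\|Q\|=1$, all derivatives of $q_j$ and $Z_j$ of order at most three are bounded by $C(1+Z_j)$. Leibniz's rule and (3.1) then give

$$\|D^p\xi_Q\|+\|D^pZ\|\le C(1+Z)\quad(0\le p\le3),\qquad\|\nabla^2\xi_Q-2Q\|\le\frac{C(1+Z)}{R}, \tag{3.4}$$

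with $C$ independent of $R$. We fix $R$ so that the last bound is at most one when $Z\le2$. By (3.2) and (3.3), $Z(y_l)\le C(\log m)^6/m<1$ for every $l$ if $m$ is large.

Now set $\theta=1-\psi(Z-1)$ and $\xi=\psi(Z-2)\xi_Q$. Both are constant where $Z\ge3$, so (3.4) gives (a). On the open set $\{Z<2\}$ we have $\xi=\xi_Q$, and $\theta=0$ on $\{Z<1\}$, which gives (b). If $\theta(y)<1$, then $Z(y)<2$, so $\nabla^2\xi(y)$ is within distance one of $2Q$. This gives (c). □

We also need a function which is small at many given points and is convex in one direction.

**Lemma 3.4.** *Let $b$ exceed an absolute constant, and let $\mathcal W\subset\mathbb R^b$ be a nonempty set of at most $b^6$ points. There are a unit vector $v$ and a smooth function $\rho\ge0$ on $\mathbb R^b$ such that $\rho<1$ on $\mathcal W$, $\|D^p\rho\|\le C(1+\rho)$ for $p\le3$, and $\langle v,\nabla^2\rho\,v\rangle\ge1$ wherever $\rho\le4$.*

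**Proof.** By Hoeffding's inequality and a union bound, some $v\in\{\pm b^{-1/2}\}^b$ satisfies $\langle v,d\rangle^2\le C\|d\|^2(\log b)/b$ for all differences $d$ of points of $\mathcal W$. Write $\mathcal W=\{y_j\}$, take the $\chi_j$ of Lemma 3.1, and put $\rho(y)=\sum_j\chi_j(y)\langle v,y-y_j\rangle^2$.

As in (3.4), we obtain the derivative bounds and $\|\nabla^2\rho-2vv^T\|\le C(1+\rho)/R$. Fix $R$ so that this is at most one when $\rho\le4$. Finally, (3.2) gives $\rho\le C(\log b)^5/b<1$ on $\mathcal W$. □

We now chain several batches together by a resisting-oracle argument [13]. The chain is in the spirit of [4,1], and the smooth selection of its active link resembles a device in [2].

For an integer $k\ge1$, call a pair $(G,J)$ of smooth functions *$k$-admissible* if $0\le J\le1$,

$$\|D^pG\|+k\|D^pJ\|\le C_0\max[1,k^{1-p/2}]\qquad(0\le p\le3), \tag{3.5}$$

and

$$\lambda_{\min}(\nabla^2G(u))\le-\eta^2\quad\text{whenever }J(u)<1. \tag{3.6}$$

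Here $C_0\ge1$ and $\eta\in(0,\frac12]$ are absolute constants fixed by the next proof. Note that $(0,1)$ is $1$-admissible.

**Lemma 3.5.** *There is an absolute constant $n_0\ge256$ with the following property. Let $n_u\ge n_0$, $8\le k\le\frac12\sqrt{n_u}$ and*

$$M=\lfloor k/8\rfloor\,\lfloor n_u^2/16\rfloor. \tag{3.7}$$

*For every deterministic procedure making $M$ evaluations of a function on $\mathbb R^{n_u}$, there is a $k$-admissible pair $(G,J)$ such that, when the procedure is applied to $G$, the function $J$ vanishes near every evaluation point.*

**Proof.** Let $b=\lfloor\sqrt{n_u}\rfloor$ and $m=n_u-kb\ge n_u/2$. Write $u=(w_1,\dots,w_k,y)$ with $w_i\in\mathbb R^b$ and $y\in\mathbb R^m$. For $n_0$ large, $M\le b^6$ and Lemmas 3.3 and 3.4 apply in dimensions $m$ and $b$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(t)=-(1-\psi(t-1))\psi(t-4)$. Then $-4\le\phi\le0$. Moreover, $\phi$ vanishes on $[0,1]$, is concave on $[0,4]$, has slope $-1$ on $[2,4]$, is at most $-2$ on $[4,\infty)$, and is constant on $[5,\infty)$. We shall take

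$$G=\sum_{i=1}^k\Big[\phi(\rho_i)+\eta\,\pi_i\,(\xi_i-\eta\,\rho_i\theta_i)\Big],\qquad J=\psi(2+G/k), \tag{3.8}$$

where

$$\pi_i=\psi(\rho_i-2)\,\psi(\Sigma_i)\quad\text{and}\quad\Sigma_i=\sum_{l<i}\psi(\rho_l-3).$$

Each $\rho_i=\rho_i(w_i)$ comes from Lemma 3.4, with direction $v_i$. Each pair $\xi_i(y),\theta_i(y)$ satisfies (a) and (c) of Lemma 3.3. We first show that any such choice is admissible.

*Derivative bounds.* The functions $\phi(\rho_i)$ have bounded derivatives and depend on disjoint blocks of variables. Their sum is therefore bounded by $4k$, its gradient by $C\sqrt k$, and its second and third derivatives by $C$.

For the same reason, $\Sigma_i$ has second and third derivatives bounded by $C$. Since it is also nonnegative, $\|\nabla\Sigma_i\|^2\le C\Sigma_i$. Hence $\psi(\Sigma_i)$, $\pi_i$ and $\pi_i\rho_i$ have derivatives bounded by $C$ up to order three. At any point, $\pi_i$ and all its derivatives vanish unless $i$ is the first index with $\rho_i<3$. Thus

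$$E=\sum_i\pi_i(\xi_i-\eta\rho_i\theta_i)\quad\text{satisfies}\quad\|D^pE\|\le C\quad(0\le p\le3),$$

with $C$ independent of $\eta$. This proves (3.5) for $G$, and the chain rule gives it for $J$.

*Negative curvature.* If all $\rho_i>4$, then $G\le-2k$ and $J=1$. So suppose that $\rho_i\le4$ for some $i$.

If some $\rho_i$ lies in $[2,4]$, the second derivative of $\phi(\rho_i)$ along $v_i$ is at most $-1$. That of $G$ is then at most $-1+C\eta$.

Otherwise, let $i$ be the first index with $\rho_i<2$, so that $\rho_l>4$ for $l<i$. Near the point considered, $\pi_i=1$ and the other $\pi_l$ vanish. If $\theta_i(y)=1$, the second derivative of $G$ along $v_i$ is at most $-\eta^2$. If $\theta_i(y)<1$, the Hessian of $G$ with respect to $y$ is $\eta(\nabla^2\xi_i-\eta\rho_i\nabla^2\theta_i)$, which has an eigenvalue at most $-\eta(1-C\eta)$.

We fix $\eta$ so small that (3.6) follows in every case and that $\eta|E|\le1$.

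*Choice of the terms.* Split the evaluations into $r=\lfloor k/8\rfloor$ consecutive rounds of $\lfloor n_u^2/16\rfloor\le m^2/4$ evaluations each. Answer round $i$ according to $G^{i-1}$, the sum of the first $i-1$ terms of (3.8), which have already been chosen. At the end of round $i$:

- choose $\rho_i$ by Lemma 3.4, for the $w_i$-components of all evaluation points used so far;
- choose $\xi_i$ and $\theta_i$ by Lemma 3.3, so that for each evaluation $(u,\mathcal D)$ of this round we have $\mathcal D[\psi(\Sigma_i)\xi_i](u)=0$ and $\theta_i=0$ near the $y$-component of $u$.

The second choice is legitimate. The function $\Sigma_i$ is already known, so by Leibniz's rule $\mathcal D[\psi(\Sigma_i)\xi](u)$ is a single evaluation of $\xi$. For $i>r$, choose $\rho_i$ for all $M$ points and set $\xi_i=0$, $\theta_i=1$.

Let $(u,\mathcal D)$ belong to round $i$. Near $u$ we have $\theta_i=0$ and $\rho_l<1$ for all $l\ge i$. Hence $\phi(\rho_l)=0$ for $l\ge i$, and $\pi_l=0$ for $l>i$. It follows that

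$$G=G^{i-1}+\eta\,\psi(\Sigma_i)\,\xi_i\quad\text{near }u,$$

and so $(\mathcal DG)(u)=(\mathcal DG^{i-1})(u)$. The answers given are therefore those of $G$. Finally, $G(u)\ge-4(r-1)-1>-k$, so $J$ vanishes near $u$. □

## 4. A lower bound for all deterministic algorithms

Lemma 3.5 uses a new block of variables for each round, so its length is limited by the dimension. We now use a fixed number of additional variables $z$ to restart it arbitrarily often. After each stage the function is lowered away from all past evaluation points. The lowering is superharmonic in $z$, so the contributions of different stages to the Laplacian cannot cancel.

Let $(n_z,\beta)$ be either $(9,\frac{13}2)$ or $(63,60)$. In both cases

$$6<\beta<n_z-2. \tag{4.1}$$

Let $\mathcal A_1,\dots,\mathcal A_S$ be lists of $M$ points of $\mathbb R^{n_z}$ each, with repeated points counted separately. Put $\varrho_a(z)=(1+\|z-a\|^2)^{1/2}$ and

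$$W_s=\sum_{a\in\mathcal A_s}\varrho_a^{-\beta},\qquad U_0=0,\qquad U_s=\sum_{t\le s}(s-t+1)^{\beta/3}\,W_t. \tag{4.2}$$

Then $U_s$ increases with $s$, and $U_s\ge1$ on $\mathcal A_1,\dots,\mathcal A_s$.

Let $\gamma_0=2^{-\beta/3}/8$. Fix a smooth nondecreasing function $\gamma$ equal to $0$ on $(-\infty,\gamma_0]$ and to $1$ on $[\frac14,\infty)$. Fix also a smooth, concave, nondecreasing function $\Phi$ with $\Phi'=1$ on $[0,\frac14]$ and $\Phi=0$ on $[\frac12,\infty)$. Define

$$\omega_s=\gamma(U_s)-\gamma(U_{s-1}),\qquad P_s=1-(1+W_s)^{-2/\beta},$$

$$V_{p,s}=\sum_{t\le s}\sum_{a\in\mathcal A_t}(s-t+1)^{\beta/3}\varrho_a^{-\beta-p}.$$

We write $\Delta$ for the Laplacian with respect to $z$.

**Lemma 4.1.** *The following statements hold at every $z$.*

*(i) $\Delta U_s\le-cV_{2,s}$, and $\|D^p[\gamma(U_s)]\|+\|D^p[\Phi(U_s)]\|\le CV_{p,s}$ for $p=2,3$.*

*(ii) $\sum_{s\le S}\|D^p[\Phi(U_s)]\|\le CS^{1-p/3}$ for $p=2,3$.*

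*(iii) $\sum_{s\le\sigma}V_{2,s}\ge cM^{-2/\beta}U_\sigma^{1+2/\beta}$ for every $\sigma\le S$.*

*(iv) $\sum_{s\le S}\|D^p\omega_s\|\le C$ for $0\le p\le3$.*

*(v) $\|D^pP_s\|\le C$ for $0\le p\le3$, and $\Delta P_s\le-cM^{-2/\beta}$ if $W_s\ge\frac18$.*

**Proof.** Direct differentiation gives

$$\|D^p\varrho_a^{-\beta}\|\le C\varrho_a^{-\beta-p}\quad(p\le3),\qquad\Delta\varrho_a^{-\beta}\le-\beta(n_z-\beta-2)\varrho_a^{-\beta-2}. \tag{4.3}$$

Hence $\Delta U_s\le-cV_{2,s}$ and $\|D^qU_s\|\le CV_{q,s}$. Hölder's inequality gives $V_{q,s}\le U_s^{1-q/p}V_{p,s}^{q/p}$ for $q\le p$. Since the derivatives of $\gamma$ and $\Phi$ vanish on $[\frac12,\infty)$, the chain rule gives (i).

Fix $\sigma$. For $a\in\mathcal A_t$ with $t\le\sigma$, let $\tau_a=\sigma-t+1$ and $\nu_a=\tau_a^{\beta/3}\varrho_a^{-\beta}$, so that $\sum_a\nu_a=U_\sigma$. The sum $\sum_{\tau\le\tau_a}\tau^{\beta/3}$ lies between $c\tau_a^{1+\beta/3}$ and $\tau_a^{1+\beta/3}$. Therefore

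$$c\sum_a\tau_a^{1-p/3}\nu_a^{1+p/\beta}\le\sum_{s\le\sigma}V_{p,s}\le\sum_a\tau_a^{1-p/3}\nu_a^{1+p/\beta}. \tag{4.4}$$

For (ii), let $\sigma$ be the last index with $U_\sigma\le\frac12$. Later indices contribute nothing, and the right-hand side of (4.4) is at most $S^{1-p/3}$.

For (iii), Hölder's inequality gives

$$U_\sigma^{1+2/\beta}\le\Big(\sum_a\tau_a^{1/3}\nu_a^{1+2/\beta}\Big)\Big(\sum_a\tau_a^{-\beta/6}\Big)^{2/\beta}.$$

The last sum is at most $M\sum_{\tau\ge1}\tau^{-\beta/6}\le CM$, because $\beta>6$. Now apply (4.4) with $p=2$.

For (iv), put $\delta_s=U_s-U_{s-1}$ and write $\omega_s=\int_0^1\gamma'(U_{s-1}+t\delta_s)\,\delta_s\,dt$. Both $\delta_s$ and $U_{s-1}+t\delta_s$ are nonnegative combinations of the functions $\varrho_a^{-\beta}$. By (4.3), their first three derivatives are bounded by $C$ times their values. Thus

$$\|D^p\omega_s\|\le C\int_0^1\mathbf 1\big[U_{s-1}+t\delta_s\le\tfrac14\big]\,\delta_s\,dt=C\big(\min[U_s,\tfrac14]-\min[U_{s-1},\tfrac14]\big),$$

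and the sum over $s$ telescopes.

The first part of (v) follows from $\|D^pW_s\|\le CW_s$. For the second, $P_s$ is a concave increasing function of $W_s$. Hence (4.3) and Hölder's inequality give

$$\Delta P_s\le-c(1+W_s)^{-1-2/\beta}\sum_{a\in\mathcal A_s}\varrho_a^{-\beta-2}\le-cM^{-2/\beta}\Big(\frac{W_s}{1+W_s}\Big)^{1+2/\beta}.\qquad\square$$

We can now assemble the objective function. Write points of $\mathbb R^n$ as $x=(k^{1/3}z,u)$ with $z\in\mathbb R^{n_z}$. Given $k$-admissible pairs $(G_s,J_s)$, $s=1,\dots,S$, define

$$F(x)=\sum_{s=1}^S\Big[Kk\,\Phi(U_s(z))+\omega_s(z)\Big(G_s(u)+\mu M^{-2/\beta}k\,P_s(z)J_s(u)\Big)\Big]. \tag{4.5}$$

**Lemma 4.2.** *There are positive absolute constants $K$, $\mu$ and $\kappa$ such that, if $M^{12/\beta}\le k$, then*

$$|F|\le\kappa kS,\qquad\|D^2F\|\le\kappa(kS)^{1/3},\qquad\|D^3F\|\le\kappa \tag{4.6}$$

*everywhere, and*

$$\lambda_{\min}(\nabla^2F(x))\le-1/\kappa \tag{4.7}$$

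*whenever $U_S(z)\ge1$.*

**Proof.** Take $\mu\le1$. Each differentiation of a function of $z$ with respect to $x$ produces a factor $k^{-1/3}$. By (3.5), the $q$th derivatives of $G_s$ and $kJ_s$ are at most $Ck^{1-q/3}$ for $q\le3$. Lemma 4.1(iv)–(v) therefore bounds the $p$th derivative of the sum of the terms containing $\omega_s$ by $Ck^{1-p/3}$, for $0\le p\le3$. The remaining sum is at most $KkS$ in absolute value, and by Lemma 4.1(ii) its $p$th derivative is at most $CK(kS)^{1-p/3}$ for $p=2,3$. This proves (4.6) once $K$ is fixed.

Suppose now that $U_S(z)\ge1$, and let $\sigma\in\{0,\dots,S-1\}$ be the last index with $U_\sigma(z)\le\frac14$. Since $\Phi$ is concave and nondecreasing,

$$\Delta[\Phi(U_s)]\le\Phi'(U_s)\,\Delta U_s\le0\quad\text{for all }s. \tag{4.8}$$

*Case 1: $U_\sigma(z)\ge\gamma_0$.* Put $V=\sum_{s\le\sigma}V_{2,s}$. Then $V\ge cM^{-2/\beta}$ by Lemma 4.1(iii). By (4.8) and Lemma 4.1(i), the terms containing $\Phi$ contribute at most $-cKkV$ to $\Delta F$. For $s>\sigma$ the function $\gamma(U_s)$ is locally constant, so the terms $\omega_sG_s$ contribute at most

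$$Ck\sum_{s\le\sigma}|\Delta[\gamma(U_s)]|\le CkV.$$

The remaining terms contribute at most $CkM^{-2/\beta}\le CkV$. For a large enough absolute $K$, we obtain $\Delta F\le-kV\le-ckM^{-2/\beta}$.

*Case 2: $U_\sigma(z)<\gamma_0$.* Put $s=\sigma+1$. Near $z$, $\omega_s=1$ and all other $\omega_t$ vanish. Also $\frac14<U_s\le2^{\beta/3}U_\sigma+W_s$, which gives $W_s(z)\ge\frac18$.

If $J_s(u)<1$, the Hessian of $F$ with respect to $u$ is $\nabla^2G_s+\mu M^{-2/\beta}kP_s\nabla^2J_s$. It has an eigenvalue at most $-\eta^2+C\mu$, and we fix $\mu$ so that this is at most $-\eta^2/2$.

If $J_s(u)=1$, then (4.8) and Lemma 4.1(v) give $\Delta F\le-c\mu kM^{-4/\beta}$.

In all cases, either the $u$-block of $\nabla^2F$ has an eigenvalue at most $-\eta^2/2$, or its leading $n_z\times n_z$ block has trace

$$k^{-2/3}\Delta F\le-ck^{1/3}M^{-4/\beta}\le-c.$$

Since $n_z\le63$, (4.7) follows. □

We may now prove the main result.

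**Theorem 4.3.** *There are absolute constants $\kappa_{\rm low},T_0>0$ with the following property. Suppose that*

$$n\ge9\quad\text{and}\quad T\overset{\rm def}{=}f_{\rm gap}L^2\epsilon_H^{-3}\ge T_0.$$

*For every deterministic algorithm there is a smooth function $f$ on $\mathbb R^n$, satisfying A.1, A.2 and*

$$\|\nabla^2f\|\le(f_{\rm gap}L^2)^{1/3}, \tag{4.9}$$

*on which the algorithm either makes at least $\kappa_{\rm low}\,n^2T$ evaluations or returns a point $x$ with $\lambda_{\min}(\nabla^2f(x))<-\epsilon_H$.*

**Proof.** Enlarge $\kappa$ so that $1/\kappa\le\eta^2$ and so that (3.5) implies (4.6) for $F=G$ and $S=1$. Put

$$h=2\kappa^2\epsilon_H/L,\qquad T'=\lfloor T/(16\kappa^6)\rfloor,\qquad T_0=128\kappa^6,$$

so that $T'\ge8$. Suppose that $F$ satisfies (4.6) with $kS\le T'$, and let $f(x)=\kappa^{-1}Lh^3F(x/h)$. Then $\|D^3f\|\le L$, and

$$\sup f-\inf f\le2Lh^3kS\le f_{\rm gap},\qquad\|\nabla^2f\|\le Lh(kS)^{1/3}.$$

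Hence A.1, A.2 and (4.9) hold. Moreover, (4.7) becomes $\lambda_{\min}(\nabla^2f)\le-2\epsilon_H$, and an evaluation of $f$ is an evaluation of $F$.

We shall choose $k$, $S$ and $M$ with $kS\le T'$ and $SM\ge cn^2T'$. Consider the procedure consisting of the first $SM$ evaluations of the algorithm. If the algorithm stops earlier, the procedure makes its remaining evaluations at the returned point. It suffices to find $F$ satisfying (4.6) such that (4.7) holds at every evaluation point of this procedure.

*Case 1: $9\le n<n_0+63$.* Take $(n_z,\beta)=(9,\frac{13}2)$, $k=M=1$, $S=T'$ and $(G_s,J_s)=(0,1)$. Since $n$ is bounded, $SM\ge cn^2T'$.

When the $s$th evaluation is requested, let $\mathcal A_s$ consist of the $z$-component of its point, and answer according to the first $s$ terms of (4.5). For $t>s$ we have $U_t\ge U_{t-1}>\frac12$ near that point, so the $t$th term vanishes there. The answers are thus those of $F$, and Lemma 4.2 applies.

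In the other cases, let $n_u=n-63\ge n_0$ and let $M$ be given by (3.7), so that $M\ge cn^2k$.

*Case 2: $T'\le\frac12\sqrt{n_u}$.* Take $k=T'$ and $S=1$. Let $F(x)=G(u)$, with $G$ given by Lemma 3.5. Since $J=0$ at the evaluation points, (3.6) gives (4.7).

*Case 3: $T'>\frac12\sqrt{n_u}$.* Take $(n_z,\beta)=(63,60)$, $k=\lfloor\frac12\sqrt{n_u}\rfloor$ and $S=\lfloor T'/k\rfloor$. Then $T'/2\le kS\le T'$. Also $M\le k(k+1)^4/8\le k^5$, so $M^{12/\beta}\le k$.

Split the evaluations into $S$ stages of $M$ each. Suppose that stages $1,\dots,s-1$ have been answered and that $F^{s-1}$, the sum of the first $s-1$ terms of (4.5), has been chosen. For a smooth function $G$ on $\mathbb R^{n_u}$, consider answering stage $s$ according to

$$F^{s-1}(x)+\big(1-\gamma(U_{s-1}(z))\big)\,G(u). \tag{4.10}$$

By Leibniz's rule, each answer is a known number plus one evaluation of $G$ at the $u$-component of the point. Stage $s$ is therefore a deterministic procedure making $M$ evaluations of $G$. Let $(G_s,J_s)$ be the pair that Lemma 3.5 provides for it. Answer the stage with $G=G_s$, and let $\mathcal A_s$ list the $z$-components of the resulting evaluation points.

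Near any of these points, $U_t>\frac12$ for all $t\ge s$. Hence the terms of (4.5) with index greater than $s$ vanish, $\Phi(U_s)=0$, and $\omega_s=1-\gamma(U_{s-1})$. In addition, $J_s=0$ there. So $F$ coincides near the point with (4.10) for $G=G_s$, and all answers are those of $F$. Since $U_S\ge1$ at every evaluation point, Lemma 4.2 completes the proof. □

Combining Theorems 2.1 and 4.3 gives the announced characterization.

**Corollary 4.4.** *If $n\ge9$, $\epsilon_H\le\sqrt{L\epsilon_g}$ and $f_{\rm gap}L^2\epsilon_H^{-3}\ge T_0$, then*

$$\kappa_{\rm low}\,\frac{n^2f_{\rm gap}L^2}{\epsilon_H^{3}}\le N(n,\epsilon_g,\epsilon_H)\le652\,\frac{n^2f_{\rm gap}L^2}{\epsilon_H^{3}},$$

*and the upper bound is attained using function values only.*

The example of [6] is one-dimensional, so one might expect the restriction on $n$ to be unnecessary. It is necessary, as we show by adapting the trapping methods of [18,3,12] to (1.2).

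**Theorem 4.5.** *Fix $n$, $L$ and $f_{\rm gap}$. As $\epsilon\to0$, $N(n,\epsilon,\epsilon)=O(\epsilon^{-(n+2)/3})$. In particular, Corollary 4.4 fails for $n\le6$.*

**Proof.** Implied constants may here depend on $n$, $L$ and $f_{\rm gap}$. Let $\varphi$ be $f$ plus a known quadratic, and let $\Sigma$ be a union of $O(1)$ hyperplane sections of a box with sides at most two. For $\delta\le1$, we can minimize $\varphi$ on $\Sigma$ to within $\delta$ using $O(\delta^{-(n-1)/3})$ function values. Indeed, cover $\Sigma$ by that many balls whose radius is a small multiple of $\delta^{1/3}$, and use on each a finite-difference quadratic model with error at most $\delta/2$.

Let $\mu_0=\epsilon/(16\sqrt n)$. At the current point $p_0$, initially $x_0$, minimize $f$ to within $\mu_0/3$ on the boundary of $\mathcal B_0=p_0+[-1,1]^n$. If this decreases $f$ by at least $\mu_0/3$, move to the point found and repeat. By A.2, these steps cost $O(\epsilon^{-1}\epsilon^{-(n-1)/3})$ values in all. When they stop, the function $\varphi_0=f+\mu_0\|\cdot-p_0\|^2$ satisfies the case $j=0$ of

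$$\varphi_j>\varphi_j(p_j)\ \text{ on }\partial\mathcal B_j,\quad\text{where }\mathcal B_j\ni p_j\text{ is a box with sides at most }2^{1-j}. \tag{4.11}$$

Choose $j_*=O(\log(1/\epsilon))$ so that $2^{-j_*}$ is a sufficiently small multiple of $\epsilon$, and put $\mu_1=\mu_0/j_*$. Given (4.11) with $j<j_*$, take a cubic grid of spacing $a=2^{-j}/3$, and let $\Sigma$ be the part of its hyperplanes lying in $\mathcal B_j$. Let $p_{j+1}$ be the better, for $\varphi_j$, of $p_j$ and a minimizer on $\Sigma$ to within $\mu_1a^2/2$. (If $\Sigma$ is empty, keep $p_j$.) Put $\varphi_{j+1}=\varphi_j+\mu_1\|\cdot-p_{j+1}\|^2$. Let $\mathcal B_{j+1}$ be the intersection of $\mathcal B_j$ with the block of $3^n$ cells centred on a cell containing $p_{j+1}$.

Each point of $\partial\mathcal B_{j+1}$ lies either on $\partial\mathcal B_j$, or on $\Sigma$ at distance at least $a$ from $p_{j+1}$. In both cases (4.11) is preserved. These steps cost $O(j_*\mu_1^{-(n-1)/3})$ values, which is of lower order.

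By (4.11), $\varphi_{j_*}$ has a minimizer $p$ in the interior of $\mathcal B_{j_*}$. The added quadratics have total weight $2\mu_0$ and centres in $\mathcal B_0$, so $\|\nabla f(p)\|\le\epsilon/2$ and $\lambda_{\min}(\nabla^2f(p))\ge-\epsilon/4$. By the choice of $j_*$, the curvature condition in (1.2) holds throughout $\mathcal B_{j_*}$, and one further quadratic model approximates $\nabla f$ on this box to within $\epsilon/4$. A point of the box minimizing the norm of the model gradient satisfies (1.2). □

We end this section with the consequences of Theorem 4.3 for deterministic methods in dimension $n\ge9$.

- A method which evaluates $f$, its gradient and its Hessian once per iteration needs at least $cT$ iterations. By (4.9), the hard functions have a gradient Lipschitz constant independent of $n$ and of the tolerances, as assumed in [6]. The ARC bound of [6] is therefore of optimal order when $\epsilon_H=O(\epsilon_g^{1/2})$, and the trust-region bound is of optimal order when $\epsilon_H=O(\epsilon_g)$.
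- A method which makes $O(n)$ evaluations per iteration needs of the order of $nT$ iterations. This covers quasi-Newton methods, interpolation methods which renew $O(n)$ points, and methods using a bounded number of Hessian-vector products. None of them can retain the dimension-free iteration bound of ARC for (1.2), however it uses past information.
- For $\epsilon_H=\sqrt{L\epsilon_g}$, the curvature condition does not change the order of ARC's iteration bound. It does change the number of function values required. As $\epsilon_g\to0$, first-order points cost $O(n^{3/2}\epsilon_g^{-3/2})$ values [9], whereas (1.2) costs of the order of $n^2\epsilon_g^{-3/2}$.

## 5. Summary and perspectives

We have shown that the deterministic evaluation complexity of approximate second-order optimality is of the order of $n^2f_{\rm gap}L^2\epsilon_H^{-3}$, uniformly over all $n\ge9$ and all small $\epsilon_H\le\sqrt{L\epsilon_g}$. In the worst case, every decrease of order $\epsilon_H^3$ in the objective must be paid for with a number of evaluations comparable to the size of a full Hessian. In this range, the result answers the questions of [6] on derivative-free schemes and on the optimality of ARC.

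Several matters remain open. The constant $\kappa_{\rm low}$ given by our proof is very small. Dimensions seven and eight lie between Theorems 4.3 and 4.5. When $\epsilon_H$ is much larger than $\sqrt{L\epsilon_g}$, Theorem 4.3 still holds, but no longer matches Theorem 2.1. Finally, our lower bound does not extend as it stands to randomized algorithms. For functions with Lipschitz gradients, these can achieve a nearly linear dependence on $n$ at the price of larger powers of the tolerances [19].
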